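# Projected Gradient Ascent with Rounded Degree Profiles Matches Random Graphs at Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph matching solvers run a first-order method on the nonconvex doubly stochastic relaxation. Existing recovery guarantees for these solvers need a starting point whose overlap with the true matching is polynomial in the number of vertices $n$. We give a guarantee from the uninformative starting point. Start at the barycenter, take at most $\log^* n$ projected gradient steps, and finish with the usual assignment clean-up. If the gradients are computed from rounded degree profiles, this procedure exactly matches correlated Erdős–Rényi graphs at a constant noise level, for every average degree from $\log^9 n$ to $n/2$. The same holds for correlated Gaussian matrices. At any fixed positive correlation and average degree at least $e^{\sqrt{\log n}}$, the iteration succeeds from a weakly correct coloring with a constant number of colors, even one chosen by an adversary. With a warm start built from constantly many tree counts, it succeeds at every correlation above Otter's threshold. The proof combines the optimality condition of the projection with a uniform bound on the gradient noise, derived from van der Waerden's permanent inequality.

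## 1 Introduction

Graph matching asks for the vertex correspondence that best aligns two graphs $A$ and $B$. It is the problem of maximizing $\langle A,PBP^\top\rangle$ over the set $\Pi_n$ of permutation matrices. A standard relaxation is

$$\max_{X\in\mathcal B_n}\ \mathcal Z(X)=\langle A,XBX^\top\rangle,\qquad \nabla\mathcal Z(X)=2AXB, \tag{1}$$

where $\mathcal B_n$ is the set of doubly stochastic matrices. Graduated assignment (Gold & Rangarajan, 1996), FAQ (Vogelstein et al., 2015) and Euclidean projection methods (Lu et al., 2016; Shen & Zhu, 2026) all follow this gradient, commonly from the barycenter $J/n$, where $J=\mathbf 1\mathbf 1^\top$.

For correlated random graphs, the global maximizer of (1) is the true matching under mild conditions (Lyzinski et al., 2016). The LiDP framework (Anonymous, 2027) warm-starts a Frank–Wolfe method with degree-profile distances. It shows that accumulation points are stationary and that, under a separation assumption, a nearly optimal stationary point is the true matching. Neither work shows that an iteration gets near the optimum. This matters most at constant noise, where the guarantees for degree profiles no longer apply.

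We prove that a first-order method for (1) does get there. The method is projected gradient ascent with increasing step sizes, in which the neighbor counts that enter the gradient are rounded and truncated.

1. **Exact recovery from the barycenter at constant noise.** No seeds or side information are needed, and at most $\log^* n$ gradient steps precede the clean-up (Theorem 1). To our knowledge, this is the first recovery guarantee at constant noise for a first-order method on (1) from an uninformative start.
2. **Exact recovery from constant overlap at high noise.** For every fixed positive correlation, the basin of attraction contains points with overlap $O(1)$, at distance $O(1)$ from the barycenter (Theorem 2). Earlier basins for (1) require overlap at least of order $\sqrt n$. Above Otter's threshold, a successful starting point can be computed from the graphs alone (Theorem 3).

## 2 Related Work

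**Guarantees for relaxations.** Write $\rho$ for the edge correlation and $\sigma^2=1-\rho^2$. The regularized quadratic relaxation of Fan et al. (2023) gives exact recovery for $\sigma\le1/\operatorname{polylog}n$. In the Gaussian model, the convex Birkhoff relaxation gives almost exact recovery for $\sigma=o(n^{-1/2}/\log^4n)$ (Massoulié et al., 2026).

For the nonconvex problem, the algorithmic results are local. Fang et al. (2018) analyze Frank–Wolfe from starts with polynomially large overlap. Araya et al. (2024) analyze the projected power method. They need overlap of order $\sqrt{n\log n}$ for a start independent of the graphs, and overlap close to $n$ for an arbitrary start.

**Random graph matching.** Purpose-built algorithms already work at constant noise. They use partition trees (Mao et al., 2023), chandelier counts (Mao et al., 2026), local tree tests (Cheng et al., 2026), or enumeration of seeds followed by an iteration (Ding & Li, 2026). We claim no new region of polynomial-time solvability. Our results concern what the gradient of (1) can achieve.

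Two ideas from this literature underlie our analysis. Mao et al. (2021) use neighbor counts into a partition to build an exponentially finer partition. Ding & Li (2026) amplify a signal by increasing the number of weakly correlated features. In our method, the projection onto $\mathcal B_n$ decides how the classes of the two graphs are paired and weighted.

## 3 Preliminary

### 3.1 Graph models

In the correlated Erdős–Rényi model $\mathcal G(n,q,s)$, both graphs have edge density $q\le1/2$. Up to a hidden relabeling, an edge of the first graph is present in the second with probability $s$, and different vertex pairs are independent. We standardize each off-diagonal adjacency entry $a$ to $(a-q)/\sqrt{q(1-q)}$. On $\Pi_n$ this changes the objective by an increasing affine map.

**Definition 1.** The matrices $A,B$ are symmetric with zero diagonal. The pairs $(A_{ij},B_{\pi^*(i)\pi^*(j)})$, $i<j$, are i.i.d., with means $0$, variances $1$ and correlation $\rho\in(0,1]$. They are either

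- standardized entries of $\mathcal G(n,q,s)$, so that $\rho=(s-q)/(1-q)$ and all entries are bounded by $q^{-1/2}$, or
- jointly Gaussian, in which case we set $q=1/4$ by convention.

In both cases $d=nq$.

Our algorithm commutes with relabeling, so we take $\pi^*$ to be the identity. The *overlap* of $X\in\mathcal B_n$ is then $\operatorname{Tr}X$. The parameters $q$ and $\rho$ may depend on $n$, and "with high probability" means with probability $1-o(1)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Every $X\in\mathcal B_n$ satisfies $\|X\|=1\le\|X\|_F$. Logarithms are natural, and $\log^*$ is the iterated logarithm. The letters $C,c$ denote positive absolute constants.

### 3.2 The gradient in terms of degree profiles

A *state* is a triple $(X,\mathcal P,\mathcal Q)$. Here $\mathcal P$ and $\mathcal Q$ partition the vertices of $A$ and $B$, and $X\in\mathcal B_n$ is constant on each block $S\times S'$ with $S\in\mathcal P$, $S'\in\mathcal Q$.

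Let $U$ have the orthonormal columns $\mathbf 1_S/\sqrt{|S|}$, $S\in\mathcal P$, and define $V$ from $\mathcal Q$ in the same way. Let $x_i$ be row $i$ of $AU$, and let $y_j$ be row $j$ of $BV$. These are *degree profiles*: they list the standardized number of neighbors of a vertex in each class. With $M=U^\top XV$ we have $X=UMV^\top$, and hence

$$(AXB)_{ij}=x_i^\top My_j,\qquad\|M\|\le1. \tag{2}$$

At the barycenter there is one class, and the profile is the degree. After one step the classes are degree bins, and the profiles are essentially those of Ding et al. (2021).

### 3.3 Clean-up strategy

We round a matrix $X$ with the clean-up iteration of Ding et al. (2021), breaking ties arbitrarily:

$$P^0\in\arg\max_{P\in\Pi_n}\langle P,AXB\rangle,\qquad P^{k+1}\in\arg\max_{P\in\Pi_n}\langle P,AP^kB\rangle. \tag{3}$$

These are Frank–Wolfe steps for (1) with unit step size.

## 4 Projected Gradient Matching Method

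### 4.1 The rounded gradient iteration

Let $\operatorname{Proj}$ denote Euclidean projection onto $\mathcal B_n$. If $\|x\|\le R$, let $[x]_R$ be obtained by rounding each coordinate of $x$ toward zero to a multiple of $R^{-15}$. If $\|x\|>R$, set $[x]_R=0$.

Fix a sufficiently large absolute constant $R_*$. Given $R_0\ge R_*$, define

$$R_{t+1}=\exp(R_t^2),\qquad \eta_t=R_t^{12},\qquad T=1+\min\{t:R_t\ge(\log n)^{1/5}\}.$$

**Algorithm 1** (Projected gradient ascent with rounded profiles).

*Require:* $A$, $B$, $R_0$ and a state $(X_0,\mathcal P_0,\mathcal Q_0)$.

1. For $t=0,\dots,T-1$:
   - Compute $x_i,y_j,M$ for the current state, as in (2).
   - Set $\hat x_i=[x_i]_{R_t}$, $\hat y_j=[y_j]_{R_t}$ and $\hat G_{ij}=\hat x_i^\top M\hat y_j$.
   - Set $X_{t+1}=\operatorname{Proj}\big(X_t+\frac{\eta_t}{n}\hat G\big)$.
   - Obtain $\mathcal P_{t+1}$ by splitting the classes of $\mathcal P_t$ according to $\hat x_i$. Obtain $\mathcal Q_{t+1}$ from $\mathcal Q_t$ and $\hat y_j$ in the same way.
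2. Run (3) from $X_T$ and return $P^{\lceil\log_2n\rceil}$.

The projection commutes with row and column permutations, so each new triple is again a state. The partitions only record which rows and columns are known to be equal. Without the rounding, step 1 is ordinary projected gradient ascent.

If $\|x_i\|,\|y_j\|\le R_t$ and the profiles have at most $R_t$ coordinates, then

$$|\hat G_{ij}-x_i^\top My_j|\le2R_t^{3/2}R_t^{-15}\le R_t^{-13}. \tag{4}$$

All results below also hold, with the same proofs, for the update $X_{t+1}=\operatorname{Proj}(\eta_t\hat G/n)$ used in projected fixed-point methods.

### 4.2 Exact recovery from the barycenter

We call $R_0$ *aligned at level $r$* if $r\le R_0<e^{r^2}$ and $R_{T-1}=(\log n)^{1/5}$. For fixed $r$ and large $n$, such a value is found by applying $R\mapsto\sqrt{\log R}$ to $(\log n)^{1/5}$ until the result falls below $e^{r^2}$.

**Theorem 1 (Exact recovery from the barycenter).** *There is an absolute constant $\rho_0<1$ with the following property. Let $\rho\ge\rho_0$ and $d\ge\log^9n$. Run Algorithm 1 from $X_0=J/n$ and the trivial partitions, with $R_0$ aligned at level $R_*$. Then $T\le\log^*n$, and with high probability the output is the true matching.*

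Since $1-\rho\le2(1-s)$, the theorem allows a constant fraction of the edges to differ. The computation is also selective in the spirit of LiDP: every iterate before $X_T$ has at most $(\log n)^{1/5}$ distinct rows and columns.

### 4.3 Warm starts under high noise

A *paired $K$-coloring* consists of partitions $S_1,\dots,S_K$ and $S_1',\dots,S_K'$ of the two vertex sets, with $|S_a|=|S_a'|\ge n/(2K)$. Its starting matrix and its *agreement* are

$$X_0=\sum_{a=1}^K\frac{\mathbf 1_{S_a}\mathbf 1_{S_a'}^\top}{|S_a|},\qquad \frac{\operatorname{Tr}X_0}{K}=\frac1K\sum_{a=1}^K\frac{|S_a\cap S_a'|}{|S_a|}.$$

**Theorem 2 (Basin of attraction).** *There is an absolute constant $C_2$ with the following property. Let $d\ge e^{\sqrt{\log n}}$, $2\le K\le d^{1/45}/2$ and $R_0=2K$. With high probability, Algorithm 1 returns the true matching simultaneously for all paired $K$-colorings with agreement at least*

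$$\frac{C_2}{\rho}\sqrt{\frac{\log K}{K}}.$$

The coloring may depend on $A$ and $B$ in any way. For fixed $\rho$ and any fixed positive agreement, a constant $K$ suffices. The start is then at Frobenius distance $\sqrt{K-1}$ from the barycenter, while the true matching is at distance $\sqrt{n-1}$.

We next compute a warm start from the graphs. Let $\mathcal T_\ell$ be the set of unlabeled rooted trees with $\ell$ edges whose root has degree one, and let $k_\ell=|\mathcal T_\ell|$. By Otter (1948), $k_\ell^{1/\ell}\to1/\alpha$, where $\alpha\approx0.338$. For $\tau\in\mathcal T_\ell$ put

$$\Phi^A_\tau(i)=\sqrt{\frac{\operatorname{aut}(\tau)}{n^\ell}}\ \sum_{H}\prod_{e\in H}A_e .$$

The sum runs over the copies $H$ of $\tau$ rooted at $i$ in the complete graph, and $\operatorname{aut}(\tau)$ counts rooted automorphisms. Such signed counts and the threshold $\alpha$ come from Mao et al. (2026); see also Ganassali et al. (2024).

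The *tree start* changes only iteration $t=0$ of the run from the barycenter. It takes the largest $\ell$ with $k_\ell\le R_0$, and uses

$$x_i=(\Phi^A_\tau(i))_{\tau\in\mathcal T_\ell},\qquad y_j=(\Phi^B_\tau(j))_{\tau\in\mathcal T_\ell},\qquad M=I_{k_\ell}.$$

Row and column constants do not affect the projection. Thus $X_1$ is the projection of a negative multiple of the distance matrix $(\|\hat x_i-\hat y_j\|^2)_{ij}$.

**Theorem 3 (Otter's threshold).** *For every $\varepsilon>0$ there is a constant $r\ge R_*$ with the following property. If $\rho^2\ge\alpha+\varepsilon$, $d\ge\log^9n$ and $R_0$ is aligned at level $r$, then Algorithm 1 with the tree start returns the true matching with high probability.*

The number and the size of the trees are bounded in terms of $\varepsilon$ alone.

### 4.4 The amplification mechanism

Let $X'=\operatorname{Proj}(X+\eta\hat G/n)$. Since $I\in\mathcal B_n$, we have $\langle X+\eta\hat G/n-X',I-X'\rangle\le0$. Equivalently,

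$$\operatorname{Tr}X'\ \ge\ \|X'\|_F^2+\operatorname{Tr}X-\langle X,X'\rangle+\frac\eta n\langle\hat G,I-X'\rangle. \tag{5}$$

So a large step makes the overlap large whenever the gradient prefers $I$ to $X'$. Write

$$AXB=\rho(\operatorname{Tr}X)\,I+N(X).$$

A permutation can select the extreme entries of the noise $N(X)$. A diffuse matrix cannot, as the next result shows.

**Proposition 1 (Uniform noise bound).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\Lambda\ge\log n$, $d\ge\Lambda^3$ and $h\ge1$. Let $\mathcal X\subset\mathcal B_n$ be a deterministic set of at most $e^{2nh}$ matrices, all with entries at most $\Lambda/n$. Put $\bar N(X)_{ij}=\min\{|N(X)_{ij}|,\Lambda\}$. With probability at least $1-2e^{-n/2}$,*

$$\frac1n\langle Y,\bar N(X)\rangle\le C_0\big(\|X\|_F\sqrt h+h\big) \tag{6}$$

*for all $X\in\mathcal X$ and all $Y\in\mathcal B_n$ such that $Y=I$ or $\|Y\|_F^2\le e^h$.*

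Rounding keeps the set of possible iterates small enough for this bound to apply. This is how we handle the reuse of the same graphs at every step.

With $C_1=60C_0+8$, call $X_t$ *informative* if

$$\rho\operatorname{Tr}X_t\ge C_1\big(\|X_t\|_F\sqrt{\log R_t}+\log R_t\big). \tag{7}$$

Call a deterministic list of initial states *admissible* if it has at most $R_0^{2n}$ members, each with at most $R_0$ classes per graph and entries at most $R_0/n$.

**Proposition 2 (Amplification).** *Fix an admissible list, and suppose that $d\ge R_{T-1}^{45}$. With high probability, every run from this list that has an informative iterate $X_t$ with $t<T$ returns $I$. The same holds for the tree start, with $1\le t<T$.*

The reason is that one step raises the overlap to at least $R_t^{12}$, while the new iterate can be described with only $O(R_t^2)$ bits per vertex. Propositions 1 and 2 are proved in Appendices A and B. Appendix C verifies (7) for each of the three starts.

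## 5 Conclusion

We showed that a projected gradient method solves the nonconvex relaxation of random graph matching from the barycenter at constant noise, and from very weak warm starts at higher noise.

The results are asymptotic. The constant $1-\rho_0$ given by the proof is extremely small, and the step sizes are not a practical recommendation. The proof also uses the rounding in an essential way. Whether the unrounded iteration has the same guarantee remains open, as does the best value of $\rho_0$.

## References

Anonymous. A selective-and-adaptive framework for distance-based random graph matching. Submitted to ICLR, 2027.

E. Araya, G. Braun, H. Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. *JMLR*, 2024.

J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281, 2026.

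J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with nonvanishing correlation. *Math. Oper. Res.*, 2026.

J. Ding, Z. Ma, Y. Wu, J. Xu. Efficient random graph matching via degree profiles. *Probab. Theory Relat. Fields*, 2021.

G. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 1981.

D. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 1981.

Z. Fan, C. Mao, Y. Wu, J. Xu. Spectral graph matching and regularized quadratic relaxations I, II. *Found. Comput. Math.*, 2023.

F. Fang, D. Sussman, V. Lyzinski. Tractable graph matching via soft seeding. arXiv:1807.09299, 2018.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

L. Ganassali, L. Massoulié, G. Semerjian. Statistical limits of correlation detection in trees. *Ann. Appl. Probab.*, 2024.

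S. Gold, A. Rangarajan. A graduated assignment algorithm for graph matching. *IEEE TPAMI*, 1996.

C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.

N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.

Y. Lu, K. Huang, C.-L. Liu. A fast projected fixed-point algorithm for large graph matching. *Pattern Recognition*, 2016.

V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe, G. Sapiro. Graph matching: relax at your own risk. *IEEE TPAMI*, 2016.

C. Mao, M. Rudelson, K. Tikhomirov. Random graph matching with improved noise robustness. *COLT*, 2021.

C. Mao, M. Rudelson, K. Tikhomirov. Exact matching of random graphs with constant correlation. *Probab. Theory Relat. Fields*, 2023.

C. Mao, Y. Wu, J. Xu, S. Yu. Random graph matching at Otter's threshold via counting chandeliers. *Oper. Res.*, 2026.

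L. Massoulié, S. Varma, L. Vassaux, I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.

R. Otter. The number of trees. *Ann. of Math.*, 1948.

B. Shen, S. Zhu. Regularized coupling maps on matrix polytopes: from assignment to graph matching and optimal transport. arXiv:2608.29299, 2026.

J. Vogelstein et al. Fast approximate quadratic programming for graph matching. *PLOS ONE*, 2015.

V. Vu. Spectral norm of random matrices. *Combinatorica*, 2007.

## A Proof of the Uniform Noise Bound

We use three standard inequalities.

- **Bernstein.** Independent centered variables with $|\xi_k|\le b$ satisfy $\|\sum_k\xi_k\|_p\le C\big(\sqrt{p\sum_k\mathbb E\xi_k^2}+pb\big)$ for $p\ge1$. For products of Gaussians we use the usual subexponential version.
- **Finner (1992).** Let $f_1,\dots,f_n\ge0$ be functions of independent variables, with each variable entering at most four of the functions. Then $\mathbb E\prod_if_i\le\prod_i\|f_i\|_4$.
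- **Van der Waerden** (Egorychev, 1981; Falikman, 1981). Every $S\in\mathcal B_n$ has $\operatorname{per}S\ge n!/n^n$.

**Lemma 1.** *In the setting of Proposition 1, fix $X\in\mathcal X$ and put $F=\|X\|_F$. For all $i,j$ and $p\ge1$,*

$$\|\bar N(X)_{ij}\|_p\le C(F\sqrt p+p).$$

*Proof.* The claim is trivial for $p>\Lambda$, so let $p\le\Lambda$.

**Step 1: Independent vectors.** Let $Z$ be a submatrix of $X$. Let $a,b$ be independent vectors whose coordinates are independent copies of $A_{12}$, and let $g,g'$ be independent standard Gaussian vectors. In both models, every fixed vector $v$ satisfies

$$\|a^\top v\|_p\le C\big(\sqrt p\,\|v\|+pq^{-1/2}\|v\|_\infty\big)\le C\big(\|g^\top v\|_p+pq^{-1/2}\|v\|_\infty\big). \tag{8}$$

Applying this conditionally, first to $a$ and then to $b$, gives

$$\|a^\top Zb\|_p\le C\|g^\top Zg'\|_p+Cpq^{-1/2}\Big(\big\|\,\|Zb\|_\infty\big\|_p+\big\|\,\|Z^\top g\|_\infty\big\|_p\Big).$$

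By Gaussian concentration and $\|Z\|\le1$,

$$\|g^\top Zg'\|_p\le C\sqrt p\,\big\|\,\|Zg'\|\,\big\|_p\le C\sqrt p\,(F+\sqrt p).$$

By (8) and $d\ge\Lambda$, each coordinate of $Zb$ or $Z^\top g$ has $L^\Lambda$ norm at most $C\Lambda^{3/2}/\sqrt n$. Taking the maximum over coordinates costs a factor $n^{1/\Lambda}\le e$. The remaining terms are therefore at most $Cp\Lambda^{3/2}/\sqrt d\le Cp$. Hence $\|a^\top Zb\|_p\le C(F\sqrt p+p)$.

**Step 2: Off-diagonal entries.** Put $a_k=A_{ik}$ and $b_l=B_{jl}$, omitting the zero coordinates $a_i$ and $b_j$. For $i\ne j$, the only dependent pair is $(a_j,b_i)$. Write

$$N(X)_{ij}=\sum_{k\ne j}\sum_la_kX_{kl}b_l+a_j\sum_{l\ne i}X_{jl}b_l+a_jX_{ji}b_i.$$

Step 1 covers the first two terms. The last has $L^p$ norm at most $Cp\Lambda/d\le Cp$.

**Step 3: Diagonal entries.** For $i=j$, the pairs $(a_k,b_k)$ are independent, and

$$N(X)_{ii}=\sum_{k\ne l}a_kX_{kl}b_l+\sum_{k\ne i}X_{kk}(a_kb_k-\rho)-\rho X_{ii}.$$

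The first sum equals $4\,\mathbb E_S\sum_{k\in S,\,l\notin S}a_kX_{kl}b_l$ for a uniformly random subset $S$. Step 1 applies for each $S$. By Bernstein's inequality, the second sum has $L^p$ norm at most $C(\Lambda\sqrt{p/d}+p\Lambda/d)\le C$. The last term is at most $1$ in absolute value. ∎

The next lemma is the entropy form of the scaling bound for permanents used by Linial et al. (2000).

**Lemma 2.** *For every real $n\times n$ matrix $w$ and every $Y\in\mathcal B_n$,*

$$\langle Y,w\rangle\le\log\Big(\frac1{n!}\sum_\pi e^{\sum_iw_{i\pi(i)}}\Big)+n\log\|Y\|_F^2 ,$$

*where $\pi$ runs over all permutations.*

*Proof.* By Sinkhorn's theorem, $e^{w_{ij}}=e^{u_i+v_j}S_{ij}$ for some vectors $u,v$ and some $S\in\mathcal B_n$. By van der Waerden's inequality, the first term on the right is at least

$$\sum_iu_i+\sum_jv_j-n\log n=\langle Y,w\rangle-\sum_{ij}Y_{ij}\log(nS_{ij}).$$

Gibbs' inequality and then Jensen's inequality give

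$$\sum_{ij}Y_{ij}\log(nS_{ij})\le\sum_{ij}Y_{ij}\log(nY_{ij})\le n\log\|Y\|_F^2.\qquad∎$$

*Proof of Proposition 1.* Fix $X\in\mathcal X$. Put $\bar N=\bar N(X)$, $\Delta=\|X\|_F\sqrt h+h$ and $\lambda=h/(20C\Delta)$, with $C$ from Lemma 1. Then

$$\lambda\|\bar N_{ij}\|_p\le\frac{\sqrt{hp}+p}{20}\le\frac{h+p}{10}.$$

Using $z^p/p!\le e^z$ with $z=(h+p)/2$, we obtain

$$\mathbb Ee^{\lambda\bar N_{ij}}\le\sum_{p\ge0}5^{-p}e^{(h+p)/2}\le e^h.$$

Let $w=\lambda\bar N/4$ and fix a permutation $\pi$. The variable $(A_{kl},B_{kl})$ enters $w_{i\pi(i)}$ only if $i\in\{k,l\}$ or $\pi(i)\in\{k,l\}$. Finner's inequality therefore gives

$$\mathbb Ee^{\sum_iw_{i\pi(i)}}\le e^{nh/4}.$$

Now apply Markov's inequality and a union bound over $\mathcal X$. With probability at least $1-2e^{-3nh/4}$, every $X\in\mathcal X$ satisfies

$$e^{\sum_iw_{ii}}\le e^{3nh}\qquad\text{and}\qquad\frac1{n!}\sum_\pi e^{\sum_iw_{i\pi(i)}}\le e^{3nh}.$$

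The first bound handles $Y=I$. The second, with Lemma 2, handles $\|Y\|_F^2\le e^h$. In both cases $\langle Y,w\rangle\le4nh$, which is (6) with $C_0=320C$. ∎

## B Proof of the Amplification Result

Call a state *reachable at time $t$* if it arises from the admissible list after $t$ iterations, where in each iteration $u<t$ the vectors $\hat x_i,\hat y_j$ may be arbitrary values of $[\cdot]_{R_u}$. This set is deterministic and contains every actual iterate. For the tree start, we use the modified first iteration in this definition.

If $X\in\mathcal B_n$ has entries at most $\kappa/n$, then $\langle X,Y\rangle\le\kappa$ for all $Y\in\mathcal B_n$. In particular, $\operatorname{Tr}X\le\kappa$ and $\|X\|_F^2\le\kappa$.

**Lemma 3.** *At most $R_t^{2n}$ states are reachable at time $t$. Each has at most $R_t$ classes per graph and entries at most $R_t/n$. For $t\ge1$, the entries are at most $R_{t-1}^{15}/n$.*

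*Proof.* We use induction on $t$, and write $R=R_t$. A rounded profile takes at most $(3R^{16})^R$ values. The next state is determined by the current state and the $2n$ rounded profiles. Both counts now follow from $R(3R^{16})^R\le e^{R^2}$, which holds for $R\ge R_*$.

The matrix $Y=X_t+\eta_t\hat G/n$ satisfies $n\|Y\|_\infty\le R+R^{14}$. By the KKT conditions, its projection has the form $X'_{ij}=(Y_{ij}-u_i-v_j)_+$. If $u_i>u_k+2\|Y\|_\infty$, then row $k$ of $X'$ has a strictly larger sum than row $i$, which is impossible. Hence $|u_i-u_k|\le2\|Y\|_\infty$, and so $X'_{ij}\le X'_{kj}+4\|Y\|_\infty$ for all $i,j,k$. Averaging over $k$ gives

$$nX'_{ij}\le1+4(R+R^{14})\le R^{15}\le R_{t+1}.\qquad∎$$

We also need a uniform contraction property of the clean-up. Related statements appear in Mao et al. (2023) and Araya et al. (2024).

**Lemma 4.** *Suppose that $\rho^2d/\log n\to\infty$. With high probability, the following holds for every $P\in\Pi_n$ that moves $m\le\rho^2n/2000$ vertices: each maximizer $P'\in\Pi_n$ of $\langle P',APB\rangle$ moves at most $m/2$ vertices.*

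*Proof.* Each entry of $AB$ is a sum of independent terms. By Bernstein's inequality, $\|AB-\rho nI\|_\infty\le\rho n/4$ except with probability $Cn^2e^{-c\rho^2d}=o(1)$.

In both models, $\mathbb Ee^{qA_{12}^2}\le e^{2q}$. By Chernoff's bound, a given column of $A$ has squared norm at most $3n$ except with probability $e^{-d}$. Similarly, a given vertex set $W$ satisfies

$$\|A_{W\times W}\|_F^2\le2|W|^2+6|W|q^{-1}\log n \tag{9}$$

except with probability $n^{-3|W|}$. With high probability these bounds hold for all columns and all $W$, for both $A$ and $B$.

Let $S,S'$ be the sets moved by $P,P'$, and put $m'=|S'|$. Optimality gives $\langle P'-I,APB\rangle\ge0$. The matrices $P-I$ and $P'-I$ have operator norm at most $2$, and are supported on $S\times S$ and $S'\times S'$. Therefore

$$\frac{\rho nm'}2\le\langle I-P',AB\rangle\le\langle P'-I,A(P-I)B\rangle\le4\|A_{S'\times S}\|_F\|B_{S'\times S}\|_F .$$

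By the column bounds, the right side is at most $12nm$. So $W=S\cup S'$ has size at most $25m/\rho\le\rho n/80$. By (9), the right side is then at most

$$n|W|\Big(\frac\rho{10}+\frac{24\log n}d\Big)\le\frac{\rho n(m+m')}6 .$$

This gives $m'\le m/2$. ∎

*Proof of Proposition 2.* Put $\Lambda=R_{T-1}^{15}$. Then $\Lambda\ge\log^3n$ and $d\ge\Lambda^3\ge\log^9n$. By Lemma 3, all matrices reachable up to time $T$ have entries at most $\Lambda/n$.

If $X_t$ is informative, then $\rho R_t\ge\rho\operatorname{Tr}X_t\ge1$. We may therefore assume $\rho\ge1/R_{T-1}$, so Lemma 4 applies. We work on the intersection of the following events, which has probability $1-o(1)$.

- The conclusion of Lemma 4 holds.
- $\|A\|,\|B\|\le3\sqrt n$. This is classical for Gaussian matrices, and follows from Vu (2007) for graphs with $d/\log^4n\to\infty$.
- For each $t<T$, (6) holds for the matrices reachable at time $t$, with $h=15\log R_t$.
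- (6) holds for the matrices reachable at time $T$, with $h=R_{T-1}^5$. This value is at least $\max\{\log R_T,\log n\}$.

**Step 1: One gradient step.** Suppose that $X=X_t$ is informative, with $t<T$. Write $R=R_t$ and $X'=X_{t+1}$. We show that

$$\operatorname{Tr}X'\ge\|X'\|_F^2+R^{12}. \tag{10}$$

Since $\sum_i\|x_i\|^2=\|AU\|_F^2\le9nR$, at most $9n/R$ indices have $\|x_i\|>R$. The same holds for the $y_j$. Let $D$ be the diagonal matrix with $D_{ii}=1$ if $\|x_i\|,\|y_i\|\le R$, and $D_{ii}=0$ otherwise. We claim that

$$\hat G=\rho(\operatorname{Tr}X)D+E,\qquad|E_{ij}|\le\bar N(X)_{ij}+1.$$

If $\|x_i\|>R$ or $\|y_j\|>R$, then $\hat G_{ij}=D_{ij}=0$. Otherwise $|N(X)_{ij}|\le R^2+R\le\Lambda$ by (2), and the claim follows from (4).

By Lemma 3, $\|X'\|_F^2\le R^{15}=e^h$ and $\operatorname{Tr}X'\le\Lambda=o(n)$. Apply (6) with $Y=I$ and with $Y=X'$. Writing $\Gamma=\|X\|_F\sqrt{\log R}+\log R\ge1$, we get

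$$\frac1n\langle\hat G,I-X'\rangle\ge\rho\operatorname{Tr}X\Big(1-\frac{18}R-\frac\Lambda n\Big)-30C_0\Gamma-2\ge\Big(\frac{C_1}2-30C_0\Big)\Gamma-2\ge2 .$$

Since $\langle X,X'\rangle\le R\le\eta_t$, inequality (5) gives (10).

**Step 2: The next iterate is informative.** From (10) and $\rho\ge1/R$,

$$\rho\operatorname{Tr}X'\ge\|X'\|_FR^5+R^{11}/2. \tag{11}$$

For $R\ge R_*$ this is at least $C_1(\|X'\|_FR+R^2)$, which is (7) at time $t+1$. By induction, (11) holds with $X'=X_T$ and $R=R_{T-1}$.

**Step 3: The first assignment step.** Now let $R=R_{T-1}$, $\theta=\rho\operatorname{Tr}X_T\le\Lambda$ and $\epsilon=C_0R^{-5/2}$. Every permutation matrix $P$ has $\|P\|_F^2=n\le e^{R^5}$. So (6) and (11) give

$$\langle P,\bar N(X_T)\rangle\le C_0n\big(\|X_T\|_FR^{5/2}+R^5\big)\le\epsilon\theta n\qquad\text{for all }P\in\Pi_n. \tag{12}$$

Call an entry *heavy* if $|N(X_T)_{ij}|>\Lambda$. A set of heavy entries in distinct rows and columns extends to a permutation, so by (12) it has size at most $\epsilon n$. By König's theorem, at most $\epsilon n$ rows and columns in total cover all heavy entries.

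Let $\pi$ be the permutation given by $P^0$. Let $S$ be the set of $i$ for which neither row $i$ nor column $\pi(i)$ is in the cover. Then $|S|\ge(1-\epsilon)n$, and $S\times\pi(S)$ contains no heavy entry. Choose a permutation $\pi'$ that agrees with $\pi$ outside $S$ and fixes every point of $S\cap\pi(S)$. By the optimality of $\pi$ and (12),

$$\theta\operatorname{Tr}P^0+\epsilon\theta n\ge\sum_{i\in S}(AX_TB)_{i\pi(i)}\ge\sum_{i\in S}(AX_TB)_{i\pi'(i)}\ge\theta(1-2\epsilon)n-\epsilon\theta n.$$

Hence $P^0$ moves at most $4\epsilon n$ vertices.

**Step 4: Clean-up.** Since $\rho\ge1/R$ and $R\to\infty$, we have $4\epsilon\le\rho^2/2000$ for large $n$. By Lemma 4, each further step of (3) at least halves the number of moved vertices. Thus $P^{\lceil\log_2n\rceil}=I$. ∎

## C Proof of Theorems about the Starting Point

The following Gaussian limit is of a standard type; compare Jones & Pesenti (2025). We include a proof that covers sparse correlated pairs.

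**Lemma 5.** *Fix $\ell$ and suppose that $d\to\infty$. Put $x_i=(\Phi^A_\tau(i))_{\tau\in\mathcal T_\ell}$ and $y_i=(\Phi^B_\tau(i))_{\tau\in\mathcal T_\ell}$. Let $(g_\tau,g'_\tau)$, $\tau\in\mathcal T_\ell$, be independent pairs of jointly Gaussian standard variables with correlation $\rho^\ell$. For every fixed polynomial $f$,*

$$\frac1n\sum_if(x_i,y_i)-\mathbb Ef(g,g')\to0\quad\text{in probability.}$$

*Proof.* By exchangeability and Chebyshev's inequality, it suffices to show that the joint moments of $(x_1,y_1,x_2,y_2)$ agree, up to $o(1)$, with those of two independent copies of $(g,g')$.

Expand a product of $m$ coordinates as a sum over $m$ copies of trees. A term has nonzero mean only if every edge of the union of the copies is used at least twice. Suppose that the union has $e$ edges and $v$ vertices other than $1$ and $2$. Each component contains a root, so $v\le e$. An edge used $j\ge2$ times contributes a factor $O(q^{-(j-2)/2})$. The terms of a given shape therefore contribute

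$$O\big(n^{v-m\ell/2}q^{-(m\ell-2e)/2}\big)=O\big(n^{v-e}d^{-(m\ell-2e)/2}\big).$$

This is $o(1)$ unless the union is a forest that separates $1$ from $2$ and every edge is used exactly twice.

In that case each copy lies in a single branch at its root, because its root has degree one. It also contains the first edge of that branch. So each branch carries exactly two copies, and they coincide. There are $(1+o(1))n^\ell/\operatorname{aut}(\tau)$ choices for a doubled copy of $\tau$. After normalization, such a pair contributes $1+o(1)$ if both copies come from the same graph, and $\rho^\ell+o(1)$ otherwise. Summing over pairings gives Wick's formula. ∎

*Proof of Theorem 1.* Set $\rho_0=1-e^{-13R_*^2}$ and $R=R_0$. Then $R$ is bounded by an absolute constant, and $1-\rho\le R^{-13}$. Alignment gives $d\ge\log^9n=R_{T-1}^{45}$, and $T\ge2$ for large $n$. Also $T\le\log^*n$, because $R_0\ge e$, $R_{t+1}\ge e^{R_t}$ and $R_{T-1}\le n$. By Proposition 2, it suffices to show that $X_1$ is informative with high probability.

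At the barycenter, $M=1$ and the profiles are the scalars of Lemma 5 with $\ell=1$. For $Y\in\mathcal B_n$ define

$$\operatorname{cost}(Y)=\frac1{2n}\sum_{ij}Y_{ij}(\hat x_i-\hat y_j)^2 .$$

The quantity $\langle\hat G,Y\rangle/n+\operatorname{cost}(Y)$ does not depend on $Y$. Also $\operatorname{Tr}X_0=\langle X_0,X_1\rangle=1$. So (5) becomes

$$\operatorname{Tr}X_1\ge\Psi-R^{12}\operatorname{cost}(I),\qquad\Psi:=\|X_1\|_F^2+R^{12}\operatorname{cost}(X_1). \tag{13}$$

**Step 1: The true matching has small cost.** We have $(\hat x_i-x_i)^2\le R^{-30}+x_i^{16}R^{-14}$, and likewise for $y_i$. By Lemma 5, with high probability

$$\operatorname{cost}(I)\le3(1-\rho)+CR^{-14}+o(1)\le R^{-12}.$$

**Step 2: $\Psi$ is large.** By Lemma 5 and the method of moments, the empirical distribution function of the $y_j$ converges uniformly, in probability, to the standard normal one. Put $b=R^{-4}$. If $|\hat y_j-z|\le b$, then $|y_j-z|\le2b$ or $|y_j|>R$. With high probability, uniformly in $z$, the fraction of such $j$ is at most

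$$\frac{4b}{\sqrt{2\pi}}+2e^{-R^2/2}+o(1)\le2b.$$

So at most $2bn^2$ pairs satisfy $|\hat x_i-\hat y_j|\le b$. By Cauchy–Schwarz, these pairs carry at most a fraction $\|X_1\|_F\sqrt{2b}$ of the mass of $X_1$. If $\|X_1\|_F^2\le R^4/8$, this fraction is at most $1/2$, and then $R^{12}\operatorname{cost}(X_1)\ge R^{12}b^2/4=R^4/4$. In either case $\Psi\ge R^4/8$.

By (13) and the two steps,

$$\operatorname{Tr}X_1\ge\frac\Psi2\ge\max\Big\{\frac{\|X_1\|_FR^2}6,\ \frac{R^4}{16}\Big\}.$$

Since $\rho\ge1/2$, $\log R_1=R^2$ and $R\ge R_*$, this implies (7) at $t=1$. ∎

*Proof of Theorem 2.* There are at most $K^{2n}$ paired $K$-colorings. Their matrices have entries at most $2K/n$ and satisfy $\|X_0\|_F^2=K$. So they form an admissible list for $R_0=2K$.

The agreement condition says that $\rho\operatorname{Tr}X_0\ge C_2\sqrt{K\log K}$. For $C_2\ge4C_1$, this implies (7) at $t=0$. Since $\operatorname{Tr}X_0\le K$, the condition also forces $K\ge C_2^2\log2$, so $R_0\ge R_*$ when $C_2$ is large. By the definition of $T$, for large $n$,

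$$R_{T-1}\le\max\{R_0,\ \exp((\log n)^{2/5})\}\le d^{1/45}.$$

Proposition 2 now applies to all these colorings at once. ∎

*Proof of Theorem 3.* Write $R=R_0$ and $k=k_\ell$. If $r$ is large, then so is $\ell$, and $k\le R<k_{\ell+1}\le k^2$. For fixed $r$, the integer $\ell$ takes finitely many values as $n$ varies, so Lemma 5 applies. The following estimates hold with high probability.

If $\|x_i\|>R$ or $\|y_i\|>R$, then $\hat G_{ii}=0$ and $|x_i^\top y_i|\le(\|x_i\|^4+\|y_i\|^4)/R^2$. Together with (4) and Lemma 5, this gives

$$\frac1n\operatorname{Tr}\hat G\ge\rho^\ell k-1-\frac{2k(k+2)}{R^2}-o(1)\ge\rho^\ell k-8 .$$

Let $p=2\lceil\log k\rceil$. The average $n^{-2}\sum_{ij}(x_i^\top y_j)^p$ is a finite sum of products of an empirical moment of the $x_i$ and one of the $y_j$. It therefore converges to $\mathbb E(g^\top g'')^p$, where $g,g''$ are independent standard Gaussian vectors in $\mathbb R^k$.

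We have $|\hat G_{ij}|\le|x_i^\top y_j|+1$. By Lemma 3, $X_1$ has entries at most $R^{15}/n$, and $R^{15/p}\le e^{15}$. Hölder's inequality gives

$$\frac1n\langle\hat G,X_1\rangle\le1+\Big(\frac{R^{15}}{n^2}\sum_{ij}(x_i^\top y_j)^p\Big)^{1/p}\le C(\sqrt{kp}+p)\le C\sqrt{k\log k}.$$

Since $\rho^2\ge\alpha+\varepsilon$ and $k_\ell^{1/\ell}\to1/\alpha$, the ratio $\rho^\ell k/\sqrt{k\log k}$ tends to infinity with $\ell$, uniformly in $\rho$. Choosing $r$ large in terms of $\varepsilon$ therefore gives $\langle\hat G,I-X_1\rangle/n\ge2$.

By (5), $X_1$ satisfies (10). Since $\rho\ge1/R$, it also satisfies (11), so it is informative. Alignment gives $d\ge R_{T-1}^{45}$, and $T\ge2$ for large $n$. Proposition 2 completes the proof. ∎
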